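# The Limits of Random Order for Real-Time Interval Selection and the Two-Machine Job Shop

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borodin, Karavasilis and Zhang introduced two random-order models for scheduling in which only part of the input is permuted. Their real-time model fixes the release times, and their job shop model fixes the structure of the jobs. They obtained deterministic algorithms in both models, and asked how random order compares with randomization against an adversary. For a basic problem in each model, we show that the two resources give the same optimal ratio.

The first problem is real-time selection of equal-length weighted intervals with revoking. Let $\rho^*$ be its optimal randomized ratio against an oblivious adversary. We prove that the optimal asymptotic random-order ratio, for bounded weights, is exactly $\rho^*$ for both deterministic and randomized algorithms. We also prove $\rho^*\ge \frac{11}{8}+\frac{\ln 2}{2}>1.7215$, improving the bound $1+\ln 2\approx1.693$ of Epstein and Levin. The second problem is the preemptive two-machine job shop. We lower its deterministic random-order ratio to $\frac32$, which is the optimal randomized adversarial ratio, and show that no deterministic algorithm does better.

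**Keywords:** online algorithms, random-order model, lower bounds, interval selection, job shop scheduling

## 1 Introduction

An online algorithm can be protected from a worst-case input in two ways. It may toss coins that the adversary cannot see, or the input may be shuffled before it is presented. The second option is the random-order model (ROM). Borodin, Karavasilis and Zhang [1] ask how deterministic ROM algorithms compare with randomized algorithms under adversarial order. They extract a biased bit from the arrival order and use it to run algorithms that need one coin toss.

Shuffling whole items makes little sense when items arrive over time. The *real-time ROM* of [1] therefore keeps the adversary's release times in place and permutes the other parameters. The job shop model of [1] similarly keeps the operations of each job in place and permutes their processing times. The ratios obtained in [1] for these models all exceed those of the randomized algorithms being simulated. As far as we know, no lower bounds have been published for either model.

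It is not clear in advance where improvements must stop. Simulating a coin might carry an unavoidable cost. Random order might also be far stronger than coins, as it is for the secretary problem. We show that, for a basic problem in each model, neither happens.

### 1.1 Our Results

Let $\rho^*$ be the optimal randomized ratio against an oblivious adversary for real-time selection of equal-length weighted intervals with revoking.

1. **The real-time ROM ratio equals $\rho^*$** (Theorems 2 and 4). No algorithm has a smaller ratio, even if it is randomized and the weights are i.i.d. from a known distribution. Conversely, for every $\rho>\rho^*$, some deterministic algorithm is $\rho$-competitive up to an additive constant when the weights lie in $(0,1]$.
2. **An explicit lower bound** (Theorem 7). We prove $\rho^*\geq\frac{11}{8}+\frac{\ln2}{2}$. This also limits the other weighted real-time results of [1] (Corollary 8).
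3. **The deterministic ROM ratio of the two-machine job shop is $\frac32$** (Theorems 9 and 10). The algorithm extracts no bit.

| Problem | Det. upper bound in [1] | Lower bound | New det. upper bound |
|---|---|---|---|
| Equal-length intervals, arbitrary weights | $2.414$ | $\boldsymbol{\rho^*>1.7215}$ | $\boldsymbol{\rho^*+\varepsilon}$ |
| Monotone intervals, arbitrary weights | $2.414$ | $\boldsymbol{\rho^*}$ | |
| C-benevolent or D-benevolent intervals | $2.414$ | $\boldsymbol{\rho^*}$ † | |
| Equal-length weighted jobs with restarting | $3.621$ | $\boldsymbol{\rho^*}$ | |
| Two-machine job shop with resuming | $2.929$ | $\mathbf{3/2}$ ‡ | $\mathbf{3/2}$ |

*Table 1. ROM ratios, with new results in bold. The first four rows concern asymptotic ratios in the real-time ROM. † For the worst case over weight functions in the class. ‡ For deterministic algorithms; the other lower bounds also cover randomized algorithms.*

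Under adversarial inputs, Woeginger [10] showed that the deterministic ratio for equal-length weighted intervals is $4$. Borodin, He and Mottu [2] recently obtained the same upper bound for equal-length jobs with revoking. The best published randomized bounds that we know are $\rho^*\ge1+\ln 2$, due to Epstein and Levin [6], and $\rho^*\le2$, due to Fung, Poon and Zheng [7]. We do not determine the numerical value of $\rho^*$. Our results also do not concern the model in which whole intervals are permuted, studied in [3].

The real-time ROM resembles the adversarial-order, random-assignment version of the matroid secretary problem. There, permuting the weights makes a constant ratio possible [9]. In our setting it gives a randomized algorithm no advantage at all.

For the job shop under adversarial inputs, Kimbrel and Saia [8] showed that the optimal deterministic and randomized ratios are $2$ and $\frac32$ when the number of jobs is unrestricted. Their bound of $2$ was also the best deterministic bound in the ROM.

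## 2 Preliminaries

An instance of *unit-interval selection* is a sequence $(r_1,w_1),\dots,(r_n,w_n)$ with $0\le r_1\le\dots\le r_n$ and $w_i>0$. Interval $i$ occupies $[r_i,r_i+1)$ and is accepted or rejected on arrival. Accepting it revokes the running interval, if there is one. (Revoking at any other moment never helps.) The algorithm earns the weights of the intervals it completes, and it does not know future release times.

An algorithm is *strictly $\rho$-competitive* against an oblivious adversary if $\mathrm{OPT}(\sigma)\le\rho\,\mathbb E[\mathrm{ALG}(\sigma)]$ for every instance $\sigma$. We define $\rho^*$ as the infimum of such $\rho$ over randomized algorithms. We place no computational restrictions on algorithms.

In the real-time ROM, the adversary chooses the release times and a multiset of weights. The weights are then matched to the release times uniformly at random. Following [1], we use asymptotic ratios: an algorithm is *$\rho$-competitive* if
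$$\mathbb E[\mathrm{OPT}]\le\rho\,\mathbb E[\mathrm{ALG}]+o(\mathbb E[\mathrm{OPT}]).$$
The optimum is random because it depends on the permutation. An additive term is meaningful only once a scale is fixed, so in this model we take weights in $(0,1]$. Our lower bounds apply to strict ratios as well. Our deterministic upper bound for intervals uses the additive term.

We need the following standard converse of Yao's principle.

**Lemma 1.** *For every $\rho<\rho^*$ there is a finitely supported distribution $\mu$ on instances such that $\mathbb E_\mu[\mathrm{OPT}]>\rho\max_B\mathbb E_\mu[B]$, where $B$ ranges over online algorithms. The release times within each instance can be taken to be distinct.*

**Proof.** A randomized algorithm assigns to each instance a distribution on accept/reject sequences, and these distributions agree on common prefixes. The algorithms thus form a closed subset of a product of simplices, which is compact.

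For each $\sigma$, the condition $\mathrm{OPT}(\sigma)\le\rho\,\mathbb E[\mathrm{ALG}(\sigma)]$ is closed. No algorithm satisfies all these conditions, so no algorithm satisfies some finite subfamily. On the corresponding finite set of instances there are finitely many deterministic behaviours, and the minimax theorem gives $\mu$.

Finally, replace $r_i$ by $r_i+i\eta$. This change can be made and undone online. For small $\eta>0$ it preserves which pairs of intervals overlap. ∎

## 3 Random Order versus Randomization in Real Time

### 3.1 Imitating an Adversary with Batches

The ROM adversary cannot choose where a weight appears, but it can choose how many intervals are released together. If heavier weights are much rarer than lighter ones, the size of a batch almost determines its largest weight. The adversary can therefore dictate weights through batch sizes.

**Theorem 2.** *For $\rho<\rho^*$, no randomized algorithm for unit-interval selection is $\rho$-competitive in the real-time ROM. This remains true if the algorithm knows $n$, sees simultaneous releases together, and faces i.i.d. weights from a known distribution.*

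**Proof.** Take $\mu$ from Lemma 1. Write $U=\mathbb E_\mu[\mathrm{OPT}]$ and $V=\max_B\mathbb E_\mu[B]$, so that $U>\rho V$. Suppose its instances have at most $n_0$ intervals and, after scaling, use the weights $u_1<\dots<u_q=1$. Choose an integer $M\geq2$ and $\varepsilon>0$ such that, with $\gamma=2n_0^2/M$,
$$(1-\varepsilon)(U-\gamma)>\rho(V+\gamma).\tag{1}$$
Let $D$ be the distribution on these weights with $\Pr[w\ge u_j]=M^{-2(j-1)}$.

Draw $\sigma$ from $\mu$. Replace each interval $(r,u_j)$ by a *batch* of $M^{2j-1}$ intervals released at $r$, with independent weights from $D$. Call the batch *good* if its largest weight is $u_j$. It contains a weight above $u_j$ with probability at most $M^{2j-1}M^{-2j}=1/M$. All its weights are below $u_j$ with probability at most $e^{-M}\le1/M$. Hence all batches are good except with probability at most $2n_0/M$.

Any schedule for $\sigma$ or for the expanded instance has value at most $n_0$. When all batches are good, the two optima agree. The expected optimum of the expanded instance is therefore at least $U-\gamma$.

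Given an online algorithm $A$ for the expanded instance, define an algorithm $B$ for $\sigma$ as follows. On each arrival, $B$ samples the batch and gives it to $A$. It accepts the real interval exactly when $A$ accepts some member of the batch. Then $B$ completes an interval exactly when $A$ completes a member of its batch. If all batches are good, $B$ earns at least as much as $A$. Thus $\mathbb E[A]\le V+\gamma$.

Now concatenate $R$ independent expanded instances, placed far enough apart that they do not interact. Append one last batch, with weights from $D$, that brings the number of intervals to a fixed value $n$. Conditioned on the earlier copies, any algorithm acts as an online algorithm on the next copy. Hence
$$\mathbb E[\mathrm{OPT}]\ge R(U-\gamma),\qquad \mathbb E[\mathrm{ALG}]\le R(V+\gamma)+1.$$

Conditioned on the release times, the weights are i.i.d. from $D$. Conditioned also on their multiset, they are uniformly permuted. Our input is therefore both a mixture of i.i.d. instances and a mixture of real-time ROM instances.

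In either model, a $\rho$-competitive algorithm satisfies $(1-\varepsilon)\mathbb E[\mathrm{OPT}]\le\rho\,\mathbb E[\mathrm{ALG}]+O(1)$ on every instance, and hence on the mixture. For large $R$ this contradicts (1). ∎

### 3.2 Simulating an Arbitrary Randomized Algorithm

For the converse, we must simulate an algorithm that may use unboundedly many random bits. We first make it barely random. Cosson and Massoulié [4] prove a statement of this kind for metrical task systems.

**Lemma 3.** *For every $\rho'>\rho^*$ there are finitely many deterministic online algorithms $A_0,\dots,A_{N-1}$ for unit-interval selection such that $\frac1N\sum_a A_a(\sigma)\ge\mathrm{OPT}(\sigma)/\rho'$ for every $\sigma$.*

**Proof.** See Appendix A. ∎

It remains to choose an index that is nearly uniform even after conditioning on the rest of the input. As in [1], we act greedily while the input is almost constant. We then use Elias's method [5] of ranking the observed sequence among its rearrangements.

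Let $d(s)$ be $s$ minus the largest multiplicity of a weight among the first $s$ arrivals. Each arrival increases $d$ by $0$ or $1$. Fix an integer $L>N$, and let $T$ be the first step with $d(T)=L$. Put $T=n+1$ if there is no such step.

> **Algorithm 1.**
> 1. Before step $T$, accept an interval exactly when no interval is running.
> 2. At step $T$, let $z$ be the lexicographic rank of $(w_1,\dots,w_{T-1})$ among its distinct rearrangements.
> 3. Run $A_{z\bmod N}$ on intervals $T,\dots,n$, treated as a new instance.

**Theorem 4.** *For every $\rho>\rho^*$ there is a deterministic algorithm for unit-interval selection in the real-time ROM, with weights in $(0,1]$, that satisfies $\mathbb E[\mathrm{OPT}]\le\rho\,\mathbb E[\mathrm{ALG}]+O(1)$. The additive constant depends only on $\rho$.*

**Proof.** Apply Lemma 3 with some $\rho'\in(\rho^*,\rho)$, and choose $L$ with $(1-N/L)/\rho'\ge1/\rho$. Let $\mathrm{OPT}_1$ be the optimum on the first $T-1$ intervals and $\mathrm{OPT}_2$ the optimum on the rest. Then $\mathrm{OPT}\le\mathrm{OPT}_1+\mathrm{OPT}_2$.

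Fewer than $L$ of the first $T-1$ weights differ from their most frequent value $x$. Since intervals arrive in order of finishing time, the greedy rule selects a feasible set of maximum cardinality, say $g$. At most one of its intervals is revoked later. The first phase thus earns at least $x(g-L)$, whereas $\mathrm{OPT}_1\le xg+L$. So it earns at least $\mathrm{OPT}_1-2L$.

Now condition on $T=t\le n$ and on $(w_t,\dots,w_n)$. This fixes the multiset of the first $t-1$ weights. The event $T=t$ says that $d(t-1)=L-1$ and $d(t)=L$, so it does not depend on the order of those weights. Hence $z$ is uniform over $Z$ consecutive integers, where $Z$ is the number of rearrangements.

The most frequent weight in this prefix occurs $t-L\ge1$ times. Counting its possible positions gives $Z\ge\binom{t-1}{L-1}\ge L$. Each residue modulo $N$ therefore has probability at least $1/N-1/L$. By Lemma 3, the second phase earns at least $(1-N/L)\mathrm{OPT}_2/\rho'\ge\mathrm{OPT}_2/\rho$ in conditional expectation.

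Adding the two phases gives $\mathbb E[\mathrm{OPT}]\le\rho\,\mathbb E[\mathrm{ALG}]+2L$. ∎

By Theorems 2 and 4, the infimum of the achievable real-time ROM ratios is $\rho^*$, with or without randomization.

## 4 Bounds for the Individual Problems

### 4.1 Interval Selection

**Input:** Unit-length weighted intervals in order of release.
**Output:** A set of disjoint intervals, maintained with revoking.
**Objective:** Maximize the completed weight.

By Theorem 2, it suffices to bound $\rho^*$ using adversarial inputs. Our starting point is the construction of Epstein and Levin [6]. It releases a ladder of overlapping intervals of increasing weight. With probability $\frac12$, a ladder twice as heavy follows at a random position among their finishing times.

We add *echoes*, which are later copies of a ladder's heaviest interval. An echo lets the optimum finish a heavier interval of the preceding ladder. We release echoes at the rate at which an online algorithm gains nothing by waiting for one.

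#### 4.1.1 The construction

Fix integers $m,H\ge2$ and put $\delta_k=(2m)^{-k-1}$. The instance consists of levels $0,1,\dots$, ending at level $H$ at the latest. Level $k$ starts at time $t_k$, where $t_0=0$. Its *ladder* consists of the intervals
$$I_{k,j}=\Bigl(t_k+(j-m)\delta_k,\ \ 2^k\frac{j}{2m}\Bigr),\qquad j=m,\dots,2m.$$
For $m\le j<2m$, *gap $j$* of level $k$ is the time between the finishing times of $I_{k,j}$ and $I_{k,j+1}$. It has length $\delta_k$.

For each $k<H$, form a set $P_k\subseteq\{m,\dots,2m-1\}$ by including each $j$ with probability $1/(j+1)$. All these choices are independent. Once level $k<H$ has been released, continue as follows.

- If $P_k$ is empty, the instance ends.
- Otherwise, release ladder $k+1$ in gap $\min P_k$. In every other gap in $P_k$, release one interval of weight $2^{k+1}$. These intervals are the echoes of level $k+1$.

Releases begin $\delta_k/4$ after the start of their gap. The releases of ladder $k+1$ span $m\delta_{k+1}=\delta_k/2$, so they all fall inside the gap.

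All intervals of level $k$ are released in $[t_k,t_k+\frac12]$. They therefore overlap pairwise, and they all arrive before level $k+1$. A telescoping product gives
$$\Pr\bigl[P_k\cap[i,j)=\emptyset\bigr]=\frac ij\qquad(m\le i\le j\le2m).\tag{2}$$
In particular, $\Pr[P_k=\emptyset]=\frac12$, and level $k$ is released with probability $2^{-k}$.

#### 4.1.2 Analysis

**Lemma 5.** *Every online algorithm earns at most $H/2+1$ in expectation on this distribution.*

**Proof.** We may assume that the algorithm is deterministic. If an interval of level $k$ is running just after the last release of that level, call it the *candidate* of level $k$. No other interval of that level can be completed. Let $c_k$ indicate that the candidate exists, and let $G_k$ be the weight earned from level $k$. Both are zero if the level is not released.

Fix $k<H$ and condition on nonempty sets $P_0,\dots,P_{k-1}$. This determines the candidate and leaves the distribution of $P_k$ unchanged. We claim that, under this conditioning,
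$$\mathbb E\bigl[G_k+2^kc_{k+1}\bigr]\le2^{k-1}(1+c_k).\tag{3}$$

If $c_k=0$, then $G_k=0$. Level $k+1$ is released with probability $\frac12$, so (3) holds.

Suppose $c_k=1$. Let the candidate be $I_{k,j}$, or put $j=2m$ if it is an echo. In both cases it has weight $2^kj/(2m)$ and overlaps every interval released in a gap $i<j$. Let $F$ be the event that the algorithm accepts such an interval. This event depends only on $P_k\cap[m,j)$.

On $F$, the candidate is revoked, so $G_k+2^kc_{k+1}\le2^k$. Outside $F$, we can have $c_{k+1}=1$ only if $P_k$ meets $[j,2m)$. That event is independent of $F$, and by (2) it has probability $1-j/(2m)$. The conditional expectation outside $F$ is therefore at most
$$2^k\frac j{2m}+2^k\Bigl(1-\frac j{2m}\Bigr)=2^k.$$
This proves (3).

Removing the conditioning gives
$$\mathbb E[G_k]+2^k\,\mathbb E[c_{k+1}]\le\tfrac12+2^{k-1}\,\mathbb E[c_k].$$
Summing over $k<H$, we obtain
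$$\sum_{k<H}\mathbb E[G_k]+2^{H-1}\mathbb E[c_H]\le\frac{H+1}2.$$
Finally, $\mathbb E[c_H]\le2^{-H}$ implies $\mathbb E[G_H]\le2^H\mathbb E[c_H]\le2^{H-1}\mathbb E[c_H]+\frac12$. ∎

**Lemma 6.** *On this distribution, $\mathbb E[\mathrm{OPT}]\ge\frac{H-1}{2}(1+\alpha_m+\beta_m)$, where*
$$\alpha_m=\frac12\sum_{j=m}^{2m-1}\frac1{j+1},\qquad\beta_m=\frac{3m-1}{8m}.$$

**Proof.** Let $\ell$ be the last level released. If $\ell=0$, select $I_{0,2m}$. Otherwise select

- $I_{k,\min P_k}$ for each $k\le\ell-2$;
- $I_{\ell-1,\max P_{\ell-1}}$;
- the interval of weight $2^\ell$ released in gap $\max P_{\ell-1}$ of level $\ell-1$.

The last interval is an echo, or the top of the ladder if $|P_{\ell-1}|=1$. Each selected interval is released after its predecessor finishes, so the selection is feasible.

By (2),
$$\Pr[\min P_k=j]=\frac{m}{j(j+1)},\qquad\Pr[\max P_k=j]=\frac1{j+1}\cdot\frac{j+1}{2m}=\frac1{2m}.$$
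Take the minimum and maximum of the empty set to be zero. Then $\mathbb E[\min P_k]/(2m)=\alpha_m$ and $\mathbb E[\max P_k]/(2m)=\beta_m$.

Fix $k\le H-2$ and suppose level $k$ is released. If $P_k=\emptyset$, we earn $2^k$ from it. Otherwise we use $\max P_k$ when $P_{k+1}=\emptyset$, and $\min P_k$ when $P_{k+1}\ne\emptyset$. These two cases are equally likely and independent of $P_k$. Level $k$ thus contributes
$$2^{-k}\cdot2^k\Bigl(\frac12+\frac{\alpha_m+\beta_m}2\Bigr)$$
in expectation. Summing over these $H-1$ levels proves the lemma. ∎

**Theorem 7.** *Every randomized algorithm for unit-interval selection has ratio at least $\frac{11}8+\frac{\ln2}2>1.7215$, both against an oblivious adversary and in the real-time ROM.*

**Proof.** Letting $H\to\infty$ in Lemmas 5 and 6 gives $\rho^*\ge1+\alpha_m+\beta_m$. As $m\to\infty$, we have $\alpha_m\to\frac{\ln2}2$ and $\beta_m\to\frac38$. Theorem 2 transfers the bound to the real-time ROM. ∎

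### 4.2 The Other Weighted Real-Time Problems

An instance is *monotone* if an earlier release never has a later finishing time. In a benevolent instance, an interval of length $p>0$ has weight $f(p)>0$, where $f(0)=0$. The function $f$ is *C-benevolent* if it is continuous, strictly increasing and convex. It is *D-benevolent* if it is non-increasing for $p>0$. In *throughput with restarting*, a job may have slack before its deadline, and an interrupted job must begin again. For all these problems, the real-time ROM permutes the tuples of parameters other than the release time.

**Corollary 8.** *Let $\rho<\rho^*$. In the real-time ROM, no randomized algorithm is $\rho$-competitive for monotone weighted interval selection, or for equal-length weighted throughput with restarting. The same holds for interval selection under some C-benevolent function, and under some D-benevolent function. These functions may depend on $\rho$.*

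**Proof.** Unit intervals are monotone under every permutation. They are also jobs with zero slack, and such a job cannot be restarted after its release time. Theorem 2 gives the first two claims.

The instances in the proof of Theorem 2 use a fixed set of weights $u_1<\dots<u_q=1$. There is also an $\eta>0$, independent of $R$, such that no two release times differ by an amount in $(1-\eta,1)$. Replacing the unit lengths by any lengths in $(1-\eta,1]$ therefore preserves which pairs overlap.

For the C-benevolent function $f(p)=p^\kappa$, weight $w$ corresponds to length $w^{1/\kappa}$. For the D-benevolent function $f(p)=u_1p^{-\kappa}$, it corresponds to length $(u_1/w)^{1/\kappa}$. For large $\kappa$, all these lengths lie in $(1-\eta,1]$, so the same lower bound applies. ∎

### 4.3 Two-Machine Job Shop

**Input:** $n$ jobs available at time $0$. Each is a chain of operations alternating between two machines. The algorithm initially sees only the machine of each first operation. When an operation completes, it learns that operation's processing time and whether a successor exists.
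**Output:** A feasible preemptive schedule.
**Objective:** Minimize the makespan.

In the ROM of [1], the adversary fixes the chains and a multiset of processing times. The times are permuted and handed to operations as they are first scheduled. Each operation thus receives a uniformly random unused time, so the final assignment is uniform whatever the algorithm does. We may therefore draw the assignment in advance. We compare $\mathbb E[\mathrm{ALG}]$ with $\mathbb E[\mathrm{OPT}]$, where $\mathrm{OPT}$ is the optimal makespan for the realized assignment.

Kimbrel and Saia [8] give the two machines opposite priority orders and toss a coin to decide which machine gets which. The simulation in [1] loses time when it changes orders after extracting its bit. We keep one order throughout. In our analysis, exchanging the processing times of consecutive operations plays the role of the coin. A job with an odd number of operations has one operation left over, and we choose the order to control these leftovers.

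> **Algorithm 2.** Number the jobs so that jobs $1,\dots,q$ start on machine 2 and jobs $q+1,\dots,n$ start on machine 1. At all times, machine 1 runs its available job of smallest index, and machine 2 runs its available job of largest index.

**Theorem 9.** *In the ROM, Algorithm 2 satisfies $\mathbb E[\mathrm{ALG}]\le\frac32\,\mathbb E[\mathrm{OPT}]$ for every choice of chains and processing times.*

**Proof.** In each job, pair the first operation with the second, the third with the fourth, and so on. Let $a_j$ and $b_j$ be the paired work of job $j$ on machines 1 and 2, and put $a=\sum_j a_j$ and $b=\sum_j b_j$.

An unpaired operation lies on its job's starting machine. Hence the unpaired work on machine 1 belongs to jobs $j>q$, and that on machine 2 belongs to jobs $j\le q$. Let $Z$ be the larger of these two amounts.

Let job $k$ finish last. At any time before it finishes, either it is running, or a smaller-indexed job is running on machine 1, or a larger-indexed job is running on machine 2. The makespan is therefore at most the machine-1 work of jobs $j\le k$ plus the machine-2 work of jobs $j\ge k$. If $k\le q$, the first term contains no unpaired work. If $k>q$, the second contains none. Thus
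$$\mathrm{ALG}\le Z+\sum_{j\le k}a_j+\sum_{j\ge k}b_j.$$

Now exchange the two processing times in every pair, and use primes for the resulting assignment. This map is an involution, so it preserves the uniform distribution. It exchanges $a_j$ with $b_j$ and fixes $Z$. For some $l$, therefore,
$$\mathrm{ALG}'\le Z+\sum_{j\le l}b_j+\sum_{j\ge l}a_j.$$

The four sums total at most $a+2b$ if $k<l$, at most $2a+b$ if $k>l$, and exactly $a+b+a_k+b_k$ if $k=l$. With $Q=\max\{a,\,b,\,\max_j(a_j+b_j)\}$, this gives
$$\mathrm{ALG}+\mathrm{ALG}'\le2Z+a+b+Q.$$

Machine loads and job lengths are lower bounds on the makespan, so $\mathrm{OPT}\ge Q$ and $\mathrm{OPT}'\ge Q$. Moreover, a machine with unpaired work $Z$ has load $a+Z$ under one assignment and $b+Z$ under the other. Hence $\mathrm{OPT}+\mathrm{OPT}'\ge2Z+a+b$. It follows that
$$\mathrm{ALG}+\mathrm{ALG}'\le\tfrac32(\mathrm{OPT}+\mathrm{OPT}').$$
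Taking expectations completes the proof. ∎

The matching lower bound uses equal processing times, on which the permutation has no effect.

**Theorem 10.** *For every deterministic algorithm and every $n\ge2$, there is an $n$-job instance with unit processing times on which $\mathrm{OPT}=2n-2$ and $\mathrm{ALG}\ge3n-3$. Hence the optimal deterministic ROM ratio, strict or asymptotic, is $\frac32$.*

**Proof.** Run the algorithm on $n$ jobs that each consist of one unit operation on machine 1. Let $j$ be a job that finishes last, necessarily at time at least $n$. Now extend job $j$ to $2n-2$ unit operations. The algorithm behaves identically until the first operation of $j$ completes. Its makespan is therefore at least $n+(2n-3)$.

An optimal schedule runs job $j$ without waiting. This leaves machine 1 free for $n-1$ time units, which suffices for the other jobs. ∎

## 5 Conclusions

For the two problems studied here, the best deterministic random-order ratio equals the best randomized adversarial ratio. For the job shop, the common value is $\frac32$. For unit intervals, the equality concerns asymptotic ROM ratios, and the common value lies between $1.7215$ and $2$. Any further improvement of that ratio in the real-time ROM would also be an improvement against an oblivious adversary.

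Two questions about these models remain. Can a deterministic real-time ROM algorithm approach $\rho^*$ without an additive term? And can randomization and random order together beat $\frac32$ for the job shop? For unit intervals, Theorem 2 shows that the combination does not beat randomization alone.

## References

[1] A. Borodin, C. Karavasilis and D. Zhang. Deterministically simulating barely random algorithms in the random-order arrival model. arXiv:2510.18049, 2025.

[2] A. Borodin, C. He and N. Mottu. Revisiting real-time interval and throughput maximization. arXiv:2607.16163, 2026.

[3] A. Borodin and C. Karavasilis. Random-order interval selection. arXiv:2407.20941, 2024.

[4] R. Cosson and L. Massoulié. Barely random algorithms and collective metrical task systems. In *NeurIPS*, 2024.

[5] P. Elias. The efficient construction of an unbiased random sequence. *Annals of Mathematical Statistics*, 43, 1972.

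[6] L. Epstein and A. Levin. Improved randomized results for the interval selection problem. *Theoretical Computer Science*, 411, 2010. Preliminary version in *ESA*, 2008.

[7] S. P. Y. Fung, C. K. Poon and F. Zheng. Improved randomized online scheduling of intervals and jobs. *Theory of Computing Systems*, 55, 2014.

[8] T. Kimbrel and J. Saia. Online and offline preemptive two-machine job shop scheduling. *Journal of Scheduling*, 3, 2000.

[9] S. Oveis Gharan and J. Vondrák. On variants of the matroid secretary problem. *Algorithmica*, 67, 2013.

[10] G. J. Woeginger. On-line scheduling of jobs with fixed start and end times. *Theoretical Computer Science*, 130, 1994.

## Appendix A. Proof of Lemma 3

Let $A$ be a randomized algorithm that is strictly $\rho_0$-competitive for some $\rho_0<\rho'$. Fix $\varepsilon\in(0,1)$ and a positive integer $K$. We construct a deterministic online schedule on $N$ machines, in which several machines may run copies of one interval. Algorithm $A_a$ follows machine $a$.

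**Marginals.** Let $x_i(s)$ be the probability that $A$ has accepted interval $i$ and has not revoked it by the end of step $s$. It is zero for $s<i$ and non-increasing for $s\ge i$, and it is determined by the first $s$ arrivals. An interval $i\le s$ is *open* at step $s$ if $r_i+1>r_s$, and *closed* otherwise. Open intervals overlap pairwise, so
$$\sum_{i\text{ open at }s}x_i(s)\le1.\tag{4}$$

**Groups.** As in [7], divide time into slots $[k,k+1)$. Let $v_k$ be the largest weight released in slot $k$, or zero if there is none. The heaviest intervals of the even slots form a feasible set, as do those of the odd slots. Hence $\sum_kv_k\le2\,\mathrm{OPT}$.

For integers $k$ and $c$, *group* $(k,c)$ consists of the intervals released in slot $k$ whose weights lie in $[(1+\varepsilon)^c,(1+\varepsilon)^{c+1})$. The group is *retired* once an interval of weight at least $(1+\varepsilon)^{c+1}/\varepsilon$ has been released in slot $k$. At any step, each slot has at most
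$$C=\lceil\log_{1+\varepsilon}(1/\varepsilon)\rceil+1$$
nonempty unretired groups. Set $N=K+2C$.

**The schedule.** For a group $g$, let $X_g(s)=\sum_{i\in g}x_i(s)$. Each unretired group keeps a stack of $\lceil KX_g(s)\rceil$ copies of its intervals. The required height can increase only when the arriving interval belongs to $g$, and then we push copies of that interval. When the height decreases, we pop. When the group is retired, we empty its stack.

In each step, pops precede pushes. Every pushed copy is accepted by a machine that has no open copy in any stack.

**There are enough machines.** Fix a step $s$ and an unretired group $g$. Let $Y_g$ be the sum of $x_i(s)$ over the closed intervals of $g$. Suppose the copy at height $h$ belongs to an open interval $i$. It was pushed at step $i$, so $KX_g(i-1)\le h-1$. Every closed interval arrived before $i$, and its marginal has not increased since step $i-1$. Thus $Y_g\le X_g(i-1)$, and
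$$KY_g+1\le h<KX_g(s)+1.$$
The stack therefore contains at most $K(X_g(s)-Y_g)+1$ open copies.

Only the current and previous slots contain open intervals, so at most $2C$ groups contribute. By (4), there are at most $K+2C=N$ open copies after the pushes. A machine is therefore available for every push.

**The value.** Every copy left in a stack at the end is completed, because its machine accepts nothing else while that copy is open. An unretired group $g$ thus contributes at least $\frac K{1+\varepsilon}\sum_{i\in g}w_ix_i(n)$.

Intervals in retired groups of slot $k$ have weight below $\varepsilon v_k$, and $A$ completes at most one interval released in each slot. These groups account for at most $\varepsilon\sum_kv_k\le2\varepsilon\,\mathrm{OPT}$ of its expected value. Consequently,
$$\frac1N\sum_aA_a(\sigma)\ge\frac{K}{(K+2C)(1+\varepsilon)}\Bigl(\frac1{\rho_0}-2\varepsilon\Bigr)\mathrm{OPT}(\sigma).$$
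Choosing $\varepsilon$ small and then $K$ large makes the right-hand side at least $\mathrm{OPT}(\sigma)/\rho'$. ∎
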